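# Decision-Theoretic Troubleshooting: A Short Proof of Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Troubleshooting asks for a way of repairing a faulty device at the least expected cost. Lín showed that the problem is hard to approximate when its cost clusters form an acyclic directed graph, and also when its actions or its faults are dependent. His proofs rest on the inapproximability of Min-sum Set Cover. We give a short proof whose only imported result is the standard hardness of Label Cover. Unless *P=NP*, it rules out every constant approximation ratio below 4 in all three scenarios, where, as in Lín's model, a session ends at the first successful action.

## 1 Introduction

A troubleshooter knows that a device is broken, but has only a probability distribution over the possible faults. The repair actions have costs, and the aim is to order them so that the expected cost of repair is small. In the basic scenario it is enough to sort the actions by success probability divided by cost (Jensen et al., 2001). The problem remains polynomial when the actions lie in a tree of *cost clusters*, which must be opened at a price (Ottosen and Jensen, 2010).

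Answering a question of Ottosen (2012), Lín (2012) proved that a bipartite acyclic graph of clusters makes the problem *NP*-hard to approximate within $3-\epsilon$. He remarked that the constant can be moved towards 4, and he proved the bound $4-\epsilon$ for dependent actions and for dependent faults.

These reductions are short because they come at the end of a long argument. Starting from the PCP theorem and parallel repetition, Feige (1998) builds a proof system with many provers and turns it into a covering problem. Feige et al. (2004) adapt that reduction and combine weighted copies of its output to show that *Min-sum Set Cover* is hard to approximate within $4-\epsilon$. Lín uses their theorem as a black box. Most of the difficulty lies in that theorem, so we do not assume it.

Section 2 fixes the model, and Section 3 contains the whole proof.

**Our Contribution.** We replace the argument from two-prover Label Cover onwards by two elementary lemmas and a few lines for each scenario. The contribution is the proof; we do not claim the bounds as new.

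The main simplification is Lemma 1. Its set system is Feige's, written in the language of Label Cover (cf. Manurangsi, 2020). The usual analysis first strengthens the soundness of the instance, either through many provers or through the agreement soundness of Moshkovitz (2015). Cohen-Addad et al. (2019) do start from ordinary Label Cover, and use hypergrids with an additional size parameter. We apply the set system to the Label Cover instance as it stands. The Cauchy–Schwarz and Jensen inequalities then give one explicit bound for any number of chosen sets, with no auxiliary parameter and no division of label lists into long and short ones.

Lemma 2 uses the copies with weights $1/i^2$ introduced by Feige et al. (2004). Sheng et al. (2026) recently used them in a short proof of an integrality gap. We analyze the copies with the inequality $e^z\ge 1+z$, and never need to find a best ordering.

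The troubleshooting instances are essentially Lín's. For cost clusters, two immediate inequalities replace his analysis of optimal schedules.

## 2 Troubleshooting Models and Strategies

We use the model of Lín (2012) without diagnostic questions. A strategy is a sequence of steps $e_1,\dots,e_n$ with costs $c(e_j)\ge0$. It is carried out until some repair action succeeds, which must happen with probability one. If $\tau$ is the position of the first successful action, the *expected cost of repair* is

$$ECR=\mathbb{E}\Big[\sum_{j\le\tau}c(e_j)\Big]. \tag{1}$$

As in Lín's paper, Formula 1 is also the objective when several faults may be present.

**Cost Clusters.** In this scenario, a step either performs an action or opens a cluster. The clusters are the vertices of an acyclic directed graph (DAG). A cluster without parents may be opened at any time, and any other cluster may be opened once at least one of its parents is open. Clusters stay open. Every action belongs to one cluster and is available only after that cluster has been opened.

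## 3 Hardness of Approximation

A *polynomial $\rho$-approximation algorithm* returns, in polynomial time, a solution whose cost is at most $\rho$ times the optimum. We say that a reduction from *3SAT* has *gap* $\rho$ if it computes in polynomial time an instance and a threshold such that:

- for a satisfiable formula, the optimum is at most the threshold;
- for an unsatisfiable formula, the optimum exceeds $\rho$ times the threshold.

Such a reduction excludes polynomial $\rho$-approximation algorithms unless *P=NP*. Throughout, $\epsilon$ is an arbitrary constant with $0<\epsilon<3$.

### 3.1 Reductions

**Definition 1** (Label Cover)**.** Input: A bipartite graph with sides $V$ and $W$, finite label sets $K$ and $L$, and a surjective map $\phi_{vw}:K\to L$ for each edge $vw$. All vertices on the same side have the same positive degree.

Objective: Choose labels $\ell(v)\in K$ and $\ell(w)\in L$ so as to maximize the fraction of *satisfied* edges, those with $\phi_{vw}(\ell(v))=\ell(w)$. The maximum is the *value* of the instance.

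**Theorem 1** (Arora et al. (1998); Raz (1998))**.** *For every $\delta>0$ there is a polynomial-time reduction from* 3SAT *to Label Cover that maps satisfiable formulas to instances of value 1, and unsatisfiable formulas to instances of value at most $\delta$. The degrees and the sizes of $K$ and $L$ are bounded in terms of $\delta$ alone.*

*Remark.* This is the usual two-prover clause–variable game, repeated $r=r(\delta)$ times; see Feige (1998, Section 2) for its regular form. The degrees are $3^r$ and $5^r$, and the label sets have sizes $7^r$ and $2^r$. The maps are surjective because either value of a variable extends to a satisfying assignment of a clause on three distinct variables.

Fix a Label Cover instance. Put $t=|V|$, and write $N(\cdot)$ for the set of neighbors of a vertex. An element of our ground set is a vertex $w$ together with a choice of a neighbor for each of its labels:

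$$\Omega=\{(w,h) : w\in W,\ h:L\to N(w)\}.$$

For $v\in V$ and $a\in K$, let

$$S_{v,a}=\{(w,h)\in\Omega : w\in N(v),\ h(\phi_{vw}(a))=v\}.$$

These sets together cover $\Omega$. Indeed, given $(w,h)$, take any $b\in L$, put $v=h(b)$, and choose $a$ with $\phi_{vw}(a)=b$.

**Lemma 1.** *(a) If the value is 1, then some $t$ of the sets $S_{v,a}$ cover $\Omega$.*

*(b) If the value is at most $\delta$, then any $xt$ of these sets leave at least a fraction $e^{-x}-\sqrt{\delta x}$ of $\Omega$ uncovered. Here $x\ge0$ need not be an integer.*

*Proof.* (a) Let $\ell$ satisfy all edges, and take the sets $S_{v,\ell(v)}$. The element $(w,h)$ lies in the one with $v=h(\ell(w))$.

(b) Let $K_v$ be the set of labels $a$ for which $S_{v,a}$ was chosen. Expectations below are over a uniformly random edge $vw$. By regularity both endpoints are uniform, so $\mathbb{E}|K_v|=x$.

Say that $v$ *offers* $b$ to its neighbor $w$ if $b\in\phi_{vw}(K_v)$. Let $y_{wb}$ be the fraction of the neighbors of $w$ that offer $b$ to it, and put $\mu_w=\max_b y_{wb}$. Since $v$ offers at most $|K_v|$ labels to $w$,

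$$\mathbb{E}\sum_b y_{wb}\le x. \tag{2}$$

The element $(w,h)$ is covered exactly when, for some $b$, the vertex $h(b)$ offers $b$ to $w$. For a uniformly random $h$, the vertices $h(b)$ are independent and uniform in $N(w)$. So the uncovered fraction of $\Omega$ is $\mathbb{E}\,q_w$, where

$$q_w=\prod_b(1-y_{wb}).$$

We first show that $\mu_w$ is small on average. Give each $w$ a label that is offered to it most often. Let $G$ be the set of edges $vw$ on which that label is offered, so that $\Pr(G)=\mathbb{E}\,\mu_w$. Give each $v$ a uniformly random label from $K_v$, or any label if $K_v$ is empty. An edge $vw\in G$ is then satisfied with probability at least $1/|K_v|$. Hence $\mathbb{E}[\mathbf 1_G/|K_v|]\le\delta$, where the quotient is read as zero outside $G$. By Cauchy–Schwarz,

$$(\mathbb{E}\,\mu_w)^2=\Pr(G)^2\le\mathbb{E}\Big[\frac{\mathbf 1_G}{|K_v|}\Big]\cdot\mathbb{E}|K_v|\le\delta x. \tag{3}$$

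Next we compare $q_w$ with an exponential, as in Poisson approximation. For $0\le y\le\mu<1$ we have

$$\frac1{1-y}=1+\frac{y}{1-y}\le e^{y/(1-\mu)},\qquad\text{that is,}\qquad e^{-y}\le(1-y)^{1-\mu}.$$

Multiply these inequalities over $b$, and apply the weighted inequality of arithmetic and geometric means to $q_w$ and 1:

$$\exp\Big(-\sum_b y_{wb}\Big)\le q_w^{\,1-\mu_w}\le(1-\mu_w)q_w+\mu_w\le q_w+\mu_w .$$

The inequality between the two ends is trivially true when $\mu_w=1$ as well. Take expectations. By Jensen's inequality, (2) and (3), we get $e^{-x}\le\mathbb{E}\,q_w+\sqrt{\delta x}$. □

We now pass from covering to ordering.

**Definition 2** (Min-sum Set Cover (*MSSC*))**.** Input: A finite set $U$ and an indexed family $\mathcal C$ of subsets that covers $U$.

Objective: Find an ordering $\pi$ of $\mathcal C$ that minimizes the average cover time

$$\sigma(\pi)=\frac1{|U|}\sum_{u\in U}\pi(u),$$

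where $\pi(u)$ is the position of the earliest set containing $u$. We write $\sigma^*$ for the minimum.

**Lemma 2.** *From a* 3SAT *formula one can compute in polynomial time an* MSSC *instance and a rational number $B$ such that $\sigma^*\le B$ if the formula is satisfiable, and $\sigma^*>(4-\epsilon)(B+1)$ otherwise.*

*Proof.* Put $H=\sum_{i=1}^m 1/i$ and $Z=\sum_{i=1}^m 1/i^2<2$, where the constant $m$ is so large that

$$4H-18>(4-\epsilon)(H+2). \tag{4}$$

Apply Theorem 1 with $\delta=1/(8m^3)$, and take $m$ disjoint copies of the set system of Lemma 1. In copy $i$, replace every element by $(m!/i)^2$ elements that lie in the same sets. This is our instance $(U,\mathcal C)$, and copy $i$ makes up a fraction $1/(Zi^2)$ of $U$. The size is polynomial, since $m$, $|L|$ and the degrees are bounded by constants. Let $B=tH/Z$.

If the formula is satisfiable, cover the copies in the order $1,\dots,m$, using $t$ sets for each. Copy $i$ is covered by time $it$, so $\sigma^*\le\sum_i it/(Zi^2)=B$.

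Suppose that the formula is unsatisfiable, and fix any ordering $\pi$. For $1\le j\le m$, let $R_j$ be the fraction of elements $u$ with $\pi(u)>2jt$. Since $\pi(u)\ge 2t\cdot|\{j:\pi(u)>2jt\}|$,

$$\sigma(\pi)\ge2t\sum_{j=1}^m R_j. \tag{5}$$

Fix $j$. Let $x_it$ be the number of sets from copy $i$ in positions up to $2jt$, so that $\sum_i x_i\le2j$. In particular $\sqrt{\delta x_i}\le 1/(2m)$, and Lemma 1(b) gives

$$ZR_j\ge\sum_{i=1}^m\frac{e^{-x_i}}{i^2}-\frac1m .$$

We bound each term by means of $e^z\ge1+z$:

$$\frac{e^{-x_i}}{i^2}=\frac{e^{2\ln(j/i)-x_i}}{j^2}\ge\frac{1+2\ln(j/i)}{j^2}-\frac{x_i}{j^2}\qquad(i\le j),$$

$$\frac{e^{-x_i}}{i^2}\ge\frac{1-x_i}{i^2}\ge\frac1{i^2}-\frac{x_i}{j^2}\qquad(i>j).$$

The subtracted terms add up to at most $2/j$, however the sets are divided among the copies. Comparison with integrals gives

$$\sum_{i\le j}\ln\frac ji\ge\int_1^j\ln\frac jz\,dz=j-1-\ln j,\qquad\sum_{j<i\le m}\frac1{i^2}\ge\frac1j-\frac1m-\frac1{j^2}.$$

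Therefore

$$ZR_j\ge\frac2j-\frac{3+2\ln j}{j^2}-\frac2m .$$

The series $\sum_{j\ge1}(3+2\ln j)/j^2$ converges to a number below 7, so $Z\sum_jR_j\ge2H-9$. By (5), (4) and $2t/Z\ge1$,

$$\sigma(\pi)\ge\frac tZ(4H-18)>(4-\epsilon)\frac tZ(H+2)\ge(4-\epsilon)(B+1).\qquad\square$$

Lemma 2 reproves the hardness theorem of Feige et al. (2004). It remains to read its instance $(U,\mathcal C)$ as a troubleshooting problem. In all three scenarios, $F$ is a random variable distributed uniformly on $U$.

**Definition 3** (Troubleshooting with Dependent Actions (*TSDA*))**.** Input: The distribution of a single fault, and actions with costs. Each action succeeds exactly on a given set of faults, and these sets cover all faults.

Objective: Order the actions so as to minimize the *ECR*.

**Theorem 2.** *Unless* P=NP*, no polynomial algorithm approximates* TSDA *within $4-\epsilon$, even with unit costs and equally likely faults.*

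*Proof.* Let $F$ be the fault. For each $S\in\mathcal C$, take an action $A_S$ of cost one that succeeds exactly when $F\in S$. Then $ECR(\pi)=\sigma(\pi)$, so Lemma 2 gives gap $4-\epsilon$ with threshold $B$. □

**Definition 4** (Troubleshooting with Dependent Faults (*TSDF*))**.** Input: A Bayesian network in which some binary variables are designated as faults. Each fault has its own action, which has a cost and succeeds exactly when that fault is present.

Objective: Order the actions so as to minimize the *ECR* of Formula 1.

**Theorem 3.** *Unless* P=NP*, no polynomial algorithm approximates* TSDF *within $4-\epsilon$, even with unit costs.*

*Proof.* Following Vomlelová (2003) and Lín (2012), we turn actions into faults. The network has root $F$ and, for each $S\in\mathcal C$, a binary child $F_S$ that equals 1 exactly when $F\in S$. The children are the faults, and their actions cost one. Again $ECR(\pi)=\sigma(\pi)$, and Lemma 2 applies. □

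**Definition 5** (Troubleshooting with DAG Cost Clusters (*TSCC*))**.** Input: The distribution of a single fault, one action for each fault that succeeds exactly on that fault, and a DAG of clusters among which the actions are distributed. Clusters may be empty. Actions and clusters have nonnegative costs.

Objective: Find a feasible sequence of openings and actions that minimizes the *ECR*.

**Theorem 4.** *Unless* P=NP*, no polynomial algorithm approximates* TSCC *within $4-\epsilon$. This holds even with a bipartite cluster graph, equally likely faults, and actions of cost one.*

*Proof.* Let $F$ be the fault. For each $u\in U$, put the action $A_u$ that repairs $u$ in a cluster $C_u$ of its own, and give both cost one. For each $S\in\mathcal C$, take an empty *top* cluster $C_S$ of cost $c=2|U|$, with edges $C_S\to C_u$ for all $u\in S$. Thus all the $C_u$ and $A_u$ together cost exactly $c$. We claim that the optimum $ECR^*$ satisfies

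$$c\,\sigma^*\le ECR^*\le c\,(\sigma^*+1). \tag{6}$$

For the lower bound, take any schedule. Let $\pi$ be the order in which it opens the top clusters, with the unopened ones placed last. Before performing $A_u$, the schedule must open some $C_S$ with $u\in S$, so it pays at least $c\,\pi(u)$ when $F=u$.

For the upper bound, open the top clusters in an optimal order $\pi$. After each of them, open the newly accessible clusters $C_u$ and perform their actions. When $F=u$, this costs at most $c\,\pi(u)+c$.

Averaging over $u$ proves (6). By Lemma 2, the reduction has gap $4-\epsilon$ with threshold $c(B+1)$. □

**Corollary 1.** *The decision version of* TSCC*, with rational costs and probabilities, is* NP*-complete.*

*Proof.* The feasibility and the *ECR* of a schedule can be checked in polynomial time. In the last reduction, $ECR^*\le c(B+1)$ holds exactly when the formula is satisfiable. □

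## 4 Summary and Future Work

The hardness of the three scenarios comes from two estimates. If a Label Cover instance has small value, then $xt$ sets of Feige's system miss nearly a fraction $e^{-x}$ of the elements, or more. When copies of the system are weighted by $1/i^2$, this exponential tail raises the average cover time from at most $tH/Z$ to at least $t(4H-18)/Z$. The proof relies on the PCP theorem and parallel repetition through Theorem 1, as the earlier one does. It needs no system of many provers, no agreement soundness, and no description of optimal orderings or schedules.

The constant 4 is best possible for instances of the shape used in Theorem 4. There, postponing the opening of $C_u$ until just before $A_u$ delays no action, so the two steps can be merged into one job. What results is scheduling with bipartite OR-precedence constraints, for which Happach and Schulz (2020) give a 4-approximation algorithm. Larger lower bounds would therefore need other arrangements of clusters and actions. We have not examined whether Lemma 1 helps with those, or with troubleshooting with questions.
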